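\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\XX}{\mathcal{X}}

\title{Sharp Limits of Correntropy based Regression under\\ Stable Noise with Input-Dependent Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and Ying showed that, under mixtures of symmetric stable noise, correntropy based regression learns at the rate $n^{-r}$, $r=2/(2+s)$, on classes with entropy exponent $s<2$. Their noise model may vary with the input, but their constants require its scale to be bounded. We determine how far the result extends when the scale has a tail of order $t^{-q}$. The rate $n^{-r}$ is attainable on all such classes if and only if $q>4/s$. The minimax rate is $n^{-r}\log n$ at $q=4/s$ and $n^{-q/(q+2)}$ below it. One estimator, which knows nothing about the noise, attains all three rates. Correntropy does not attain them. For $q>4/s$, its exact worst-case exponent is $rq/(q+3)$ with a fixed scale parameter and $rq/(q+2r)$ with an optimally growing one, even on a convex class with two-component Gaussian noise. Changing the loss cannot close the gap: in this range the best exponent of empirical risk minimization over all even losses is exactly $rq/(q+1)$.
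\end{abstract}

\section{Introduction and Motivation}

Correntropy is widely used for regression with impulsive noise. Feng and Ying \cite{FY} explained its success by proving fast learning rates under mixtures of symmetric stable noise, which need not have a mean. This paper asks what remains of those rates when some inputs are much noisier than others.

\subsection{Formulating the Problem}
We observe an i.i.d.\ sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ from the model
\[
Y=f^\star(X)+\varepsilon .
\]
Here $X$ has law $\rho_X$ on a compact set $\XX\subset\mathbb R^d$, and $f^\star$ lies in a known compact set $\HH\subset C(\XX)$. The error of an estimator $f$ is $\|f-f^\star\|_\rho^2=\int(f-f^\star)^2\,d\rho_X$. Empirical risk minimization (ERM) with a loss $\ell$ minimizes $\sum_i\ell(y_i-f(x_i))$ over $\HH$. The loss $|\cdot|$ gives least absolute deviations (LAD). The loss
\[
\ell_\sigma(t)=\sigma^2\big(1-e^{-t^2/\sigma^2}\big)
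\]
gives maximum correntropy criterion based regression (MCCR), whose output we write as $f_{\mathbf z}^\sigma$. The uniform entropy of $\HH$ at radius $\eta$ is assumed to be $O(\eta^{-s})$ with $0<s<2$, and throughout
\[
r=\frac{2}{2+s}.
\]

\subsection{Input-Dependent Noise in Statistical Learning}
The closest earlier results are the following.
\begin{itemize}
\item The rate proved for MCCR in \cite{FY} is $n^{-r}$. The noise assumption there lets the stable components depend on $x$. However, the constant that compares excess risk with squared distance is computed with parameters that do not depend on $x$, and it tends to zero as the noise scale grows.
\item Steinwart and Christmann \cite{SC} treat quantile regression, for bounded responses, when the reciprocal of the conditional density near the quantile has only $q$ moments. This is essentially the condition studied here. Their calibration and variance inequalities, combined with the concentration inequality used in \cite{FY}, give LAD the exponent $rq/(q+2r)$ in squared $L^2$ distance. This is less than $r$ for every finite $q$.
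\item Dependence between noise and input can make least squares arbitrarily slow \cite{HW}. The positive results of \cite{KP}, and the recent minimax theory of \cite{LN}, assume a bounded conditional variance. Unknown variances of very different sizes are handled in \cite{HSS,CS} for location and linear models.
\end{itemize}

\subsection{Motivation and Contribution}
Suppose that the noise scale at $X$ exceeds $t$ with probability at most $t^{-q}$. The results above leave three questions open.

\medskip\noindent\textbf{Problem I: The attainable rate.} Can any estimator keep the rate $n^{-r}$ for a finite $q$?

\medskip\noindent\textbf{Problem II: The role of the loss.} Can a suitable loss make ERM optimal?

\medskip\noindent\textbf{Problem III: The rate of MCCR.} What does correntropy achieve, and how much does tuning $\sigma$ help?

\medskip We answer them with matching upper and lower bounds.
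\begin{itemize}
\item We find the minimax rate for all $q>0$ and $0<s<2$, up to constants. It equals $n^{-r}$ exactly when $q>4/s$. The optimal estimator compares two hypotheses by their absolute residuals, weighted by the power $s/2$ of their disagreement.
\item For each large $n$ we give one distribution on which ERM with any even loss has error at least of order $n^{-rq/(q+1)}$. No convexity, continuity or integrability of the loss is assumed. LAD attains this bound when $q>2/s-1$, and it is minimax when $q<2/s-1$.
\item For $q>4/s-3$, we find the worst-case risk of MCCR as a function of both $n$ and $\sigma$, for $\sigma$ bounded away from zero.
\end{itemize}
For $q>4/s$ the exact exponents are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Method & Exponent & $s=1,\ q=5$\\
\midrule
Best estimator & $r$ & $2/3$\\
ERM with the best even loss & $rq/(q+1)$ & $5/9$\\
MCCR with the best $\sigma\ge\sigma_0$ & $rq/(q+2r)$ & $10/19$\\
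MCCR with fixed $\sigma$ & $rq/(q+3)$ & $5/12$\\
\bottomrule
\end{tabular}
\end{center}

Section 2 describes the noise. Section 3 contains the theorems, their proofs and some comments. Section 4 concludes.

\section{Stable Mixtures with Input-Dependent Scale}

\begin{definition}[Stable Mixture]
A stable mixture is a finite convex combination of laws with characteristic functions $\exp(-\gamma|t|^\alpha)$, where $\gamma>0$ and $0<\alpha\le2$.
\end{definition}

Such a law may have no mean, so we measure its size by a quantile.

\begin{definition}[Local Scale]
The local scale $\tau(x)$ is the median of $|\varepsilon|$ given $X=x$.
\end{definition}

A bound on $\tau$ does not restrict the size of a minority of outliers. For example, $\frac34N(0,\frac14)+\frac14N(0,v^2)$ has local scale at most $1$ for every $v$.

Symmetric stable laws are Gaussian scale mixtures \cite[Section 1.3]{ST}. If the conditional noise is a stable mixture, we may therefore assume that $\varepsilon$ is $N(0,S^2)$ given $X$ and a positive random variable $S$. In particular $v\mapsto\PP(|\varepsilon|\le v\mid x)$ is concave on $[0,\infty)$, and so
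\begin{equation}\label{small}
\PP(|\varepsilon|\le v\mid x)\ge\tfrac12\min\{1,v/\tau(x)\}.
\end{equation}

\section{Learning with Input-Dependent Stable Noise}

\subsection{Notations and Assumptions}

\begin{assumption}[Noise]\label{A1}
Given $X=x$, the noise is a stable mixture, all of whose parameters may depend measurably on $x$. For a given $q>0$, we have $\rho_X(\tau>t)\le t^{-q}$ for all $t>0$.
\end{assumption}

A constant in front of $t^{-q}$ can be removed by rescaling $Y$. We write $\mathcal P_q(\HH)$ for the set of laws $\rho$ of $(X,Y)$ that satisfy Assumption \ref{A1} with $f^\star\in\HH$.

Let $\mathcal N_2(\HH,\eta)$ be the supremum, over all empirical measures $Q$ on $\XX$, of the covering number of $\HH$ in $L^2(Q)$ at radius $\eta$. The next assumption is the one made in \cite{FY}.

\begin{assumption}[Complexity]\label{A2}
All $f\in\HH$ satisfy $\|f\|_\infty\le M$, and $\log\mathcal N_2(\HH,\eta)\le c\eta^{-s}$ for all $\eta>0$, where $0<s<2$.
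\end{assumption}

Constants in $\lesssim$, $\gtrsim$ and $\asymp$, and the meaning of ``large $n$'', depend only on $q,s,c,M$, and in Section \ref{sec:mccr} also on $\sigma_0$. We write $P$ and $P_n$ for population and sample averages, and $\xi_i$ for independent uniform signs. We use twice the following consequence of H\"older's inequality, valid for a centered random variable $W$:
\begin{equation}\label{fourth}
2\E W_+=\E|W|\ge(\E W^2)^{3/2}/(\E W^4)^{1/2}.
\end{equation}

All lower bounds use the following two classes. For $k\ge0$, let $A_k$ be a set of $D_k=\lceil2^{ks}\rceil$ points of $(2^{-k-1},2^{-k}]$, and let $\XX=\{0,2\}\cup\bigcup_kA_k$. Define
\begin{align*}
\KK_s&=\{f: f(0)=0,\ 0\le f(2)\le1,\ 0\le f\le2^{-k}f(2)\text{ on each }A_k\},\\
\HH_s&=\{0\}\cup\{f\in\KK_s: f(2)=1,\ f\in\{0,2^{-k}\}\text{ on each }A_k\}.
\end{align*}
Both are compact in $C(\XX)$, and $\KK_s$ is convex. Rounding the coordinates bounds their sup-norm entropy by a constant times $\sum_{2^{-k}>\eta}D_k\log(2^{1-k}/\eta)\lesssim\eta^{-s}$. So both satisfy Assumption \ref{A2} with $M=1$ and $c=c(s)$.

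\subsection{The Minimax Rate}
For $\kappa\in\{0,s/2\}$, define
\begin{equation}\label{est}
\begin{split}
\mathcal D_\kappa(f,g)&=\frac1n\sum_{i=1}^n|f(x_i)-g(x_i)|^\kappa\big(|y_i-f(x_i)|-|y_i-g(x_i)|\big),\\
\hat f_\kappa&\in\arg\min_{f\in\HH}\max_{g\in\HH}\mathcal D_\kappa(f,g).
\end{split}
\end{equation}
The extrema exist by compactness. With $0^0=1$, the estimator $\hat f_0$ is LAD. Estimators built from pairwise comparisons are well established \cite{AC,BBS,LM}. The ingredient added here is the weight $|f-g|^{s/2}$.

\begin{theorem}\label{T1}
For $n\ge2$, let
\[
\mathcal R_n=\begin{cases}n^{-r},&q>4/s,\\ n^{-r}\log n,&q=4/s,\\ n^{-q/(q+2)},&q<4/s.\end{cases}
\]
\begin{enumerate}
\item[(a)] Under Assumptions \ref{A1} and \ref{A2}, $\E\|\hat f_{s/2}-f^\star\|_\rho^2\lesssim\mathcal R_n$.
\item[(b)] Every estimator $\hat f$ satisfies $\sup_{\rho\in\mathcal P_q(\HH_s)}\E\|\hat f-f^\star\|_\rho^2\gtrsim\mathcal R_n$. This holds even if the noise is conditionally Gaussian and $\rho_X$ and $\tau$ are known.
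\end{enumerate}
\end{theorem}

In \cite{FY} the rate approaches $n^{-1}$ as $s\to0$. For finite $q$, Theorem \ref{T1} shows that it stops improving at $n^{-q/(q+2)}$.

The proof needs three lemmas. The first passes from $L^2$ entropy to $L^9$ entropy. Results of this kind are due to Rudelson and Vershynin \cite{RV}. We include a proof, whose first step is the disambiguation argument of Alon, Hanneke, Holzman and Moran \cite{AHHM}.

\begin{lemma}\label{L1}
Under Assumption \ref{A2}, for every probability measure $Q$ on $\XX$ and every $\eta>0$, the class $\HH$ can be split into $\exp(O(\eta^{-s}))$ parts of $L^9(Q)$-diameter at most $\eta$.
\end{lemma}

\begin{proof}
\emph{Step 1.} A nonempty family $\mathcal C\subset\{-1,1,*\}^k$ shatters a set of coordinates if it realizes every sign pattern on that set. Suppose that no shattered set has size greater than $d>0$, and put $\lambda=1+\log_+(k/d)$. We claim that there are at most $e^{2d\lambda^2}$ sign vectors such that each member of $\mathcal C$ agrees with one of them wherever it is not $*$.

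The number $\mathrm{sh}(\mathcal C)$ of shattered sets is at most $\sum_{i\le d}\binom ki\le e^{d\lambda}$. Let $\mathcal C_\pm$ be the subfamilies with $i$th coordinate $\pm1$. Then $\mathrm{sh}(\mathcal C)\ge\mathrm{sh}(\mathcal C_+)+\mathrm{sh}(\mathcal C_-)$. Indeed, a set shattered by either subfamily omits $i$, and if it is shattered by both, then its union with $\{i\}$ is shattered by $\mathcal C$.

Given $h\in\mathcal C$, scan the coordinates while keeping a current family, initially $\mathcal C$. At coordinate $i$, guess the sign whose subfamily has the larger value of $\mathrm{sh}$, with ties going to $+1$. If $h_i$ is the opposite sign, record $h_i$ and pass to its subfamily. Otherwise record the guess and keep the family. Each correction at least halves $\mathrm{sh}$, and $h$ stays in the family, so there are at most $2d\lambda$ corrections. Their positions determine the record. Since $\sum_{i\le2d\lambda}\binom ki\le e^{2d\lambda^2}$, the claim follows.

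\emph{Step 2.} Fix $x_1,\dots,x_k$ and $0<a\le M$. Suppose that a subset of $\HH$ lies within $3a$ of a vector $(b_i)$ at all these points. Encode $f$ at $i$ by the sign of $f(x_i)-b_i$ if $|f(x_i)-b_i|>a$, and by $*$ otherwise. If $d\ge8$ coordinates are shattered, the Varshamov--Gilbert bound \cite{Ts} gives $2^{d/8}$ functions whose empirical $L^2$ distances on those coordinates exceed $a/\sqrt2$. Thus $2^{d/8}\le\mathcal N_2(\HH,a/3)$, and all shattered sets have size $O(a^{-s})$.

Now move $(b_i)$ by $a$ times each sign vector from Step 1. This splits the subset into parts of radius $2a$. Starting from radius $M$ and repeating, we split $\HH$, for any $a>0$, into parts of sup-diameter at most $a$ on the $k$ points. The radii decrease geometrically, so the logarithm of the number of parts is
\begin{equation}\label{supent}
\lesssim a^{-s}\big(1+\log_+(ka^s)\big)^2 .
\end{equation}

\emph{Step 3.} Let $0<\mu\le1$, and let $J\ge2$ members of $\HH$ satisfy $Q(|f-g|>a)>\mu$ pairwise. By a union bound, some $k=\lceil2\mu^{-1}\log J\rceil$ points drawn from $Q$ separate every pair by more than $a$. By \eqref{supent}, $z=a^s\log J$ satisfies $z\lesssim(1+\log_+(4z/\mu))^2$, and hence $z\lesssim\log^2(e/\mu)$. A maximal such family splits $\HH$ into $\exp(O(a^{-s}\log^2(e/\mu)))$ parts, within each of which $Q(|f-g|>2a)\le2\mu$.

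Take the common refinement of these partitions for $a=2^j\eta$ and $\mu=2^{-10j}$, over all $j\ge0$ with $2^j\eta<2M$. The logarithm of its size is $\lesssim\sum_j(2^j\eta)^{-s}(1+j)^2\lesssim\eta^{-s}$. Within a part,
\[
\int|f-g|^9dQ\le(2\eta)^9+\sum_{j\ge0}(2^{j+2}\eta)^9\,2^{1-10j}\lesssim\eta^9 .
\]
Rescaling $\eta$ finishes the proof.
\end{proof}

In the next two lemmas, Assumption \ref{A2} holds and $\kappa\in\{0,s/2\}$. We put
\[
\mathcal U=\HH-f^\star,\qquad w(u)=u|u|^\kappa,\qquad \nu=1+\kappa-s/2\in(0,1].
\]

\begin{lemma}\label{L2}
Fix finitely many points $x_i$ with weights $L_i\ge0$, and let $N=\sum_iL_i^2$. For $t>0$,
\[
\E\sup_{u\in\mathcal U}\sum_i\Big[\xi_iL_iw(u(x_i))-\frac{L_i^2}{t}|u(x_i)|^{2+\kappa}\Big]\lesssim\Lambda(N,t):=\sqrt N\,\min\{1,t^2/N\}^{\nu/(2+s)} .
\]
\end{lemma}

\begin{proof}
Assume $N>0$, and take norms with respect to $Q=N^{-1}\sum_iL_i^2\delta_{x_i}$. Let $\mathcal U_R=\{u\in\mathcal U:\|u\|_{2+\kappa}\le R\}$ and $Z(R)=\sup_{\mathcal U_R}|\sum_i\xi_iL_iw(u(x_i))|$.

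For $0\le\theta\le1$ we have $|w(u)-w(u')|\le2(|u|+|u'|)^{1+\kappa-\theta}|u-u'|^\theta$. Since $\kappa<1$, both $\theta=1$ and $\theta=3\kappa/4$ satisfy $\frac{1+\kappa-\theta}{2+\kappa}+\frac\theta9\le\frac12$. For these two values, H\"older's inequality gives
\begin{equation}\label{link}
\|w(u)-w(u')\|_2\lesssim R^{1+\kappa-\theta}\|u-u'\|_9^\theta,\qquad u,u'\in\mathcal U_R .
\end{equation}
By Lemma \ref{L1}, $\mathcal U_R$ contains $L^9$-nets of radii $\eta_k=2M2^{-k}$ and sizes $\exp(O(\eta_k^{-s}))$. We take $\{0\}$ as the first net. The maximum modulus of $J$ Rademacher sums with variances at most $v^2$ has second moment $O(v^2\log 2J)$. Chaining along the nets with \eqref{link} therefore gives
\[
(\E Z(R)^2)^{1/2}\lesssim\sqrt N\sum_{k}\eta_k^{-s/2}\min\big\{R^\kappa\eta_k,\ R^{1+\kappa/4}\eta_k^{3\kappa/4}\big\}\lesssim\sqrt N R^\nu .
\]
In the last step we split the sum at $\eta_k=R$ and used $3\kappa/4<s/2<1$.

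Taking $R=2M$ gives the bound $\sqrt N$. For the other bound let $b=(t^2/N)^{1/(2+s)}$, so that $Nb^{2+\kappa}/t=\sqrt Nb^\nu$. Split $\mathcal U$ into $\mathcal U_b$ and dyadic shells, and use $(z-v)_+\le z^2/v$. The expectation in the lemma is at most
\[
\E Z(b)+\sum_{l\ge0}\frac{\E Z(2^{l+1}b)^2}{N(2^lb)^{2+\kappa}/t}\lesssim\sqrt Nb^\nu\Big(1+\sum_{l\ge0}2^{l(\kappa-s)}\Big)\lesssim\sqrt Nb^\nu.\qedhere
\]
\end{proof}

The third lemma treats each noise level separately. It uses the offset symmetrization of Liang, Rakhlin and Sridharan \cite{LRS}. Separating noise levels also plays a role in recent work on classification under Tsybakov noise \cite{HWX}.

\begin{lemma}\label{L3}
Let $0\le L(x,\varepsilon)\le1$ and $1\le T(x)<\infty$. Let $\psi(u)=\psi(u;x,\varepsilon)$ satisfy $\psi(0)=0$ and, for $|u|,|u'|\le2M$,
\[
|\psi(u)-\psi(u')|\lesssim L\,|w(u)-w(u')|,\qquad-\E[\psi(u)\mid x]\gtrsim\frac{\E[L^2\mid x]}{T(x)}|u|^{2+\kappa}.
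\]
For $u\in\mathcal U$ write $\psi_u=\psi(u(x);x,\varepsilon)$, and let $\mu_j=\E[L^2\mathbf 1\{2^j\le T<2^{j+1}\}]$. Then $Z=\sup_{u\in\mathcal U}(P_n\psi_u-\frac12P\psi_u)$ satisfies
\[
\E Z\lesssim\frac1n\sum_{j\ge0}\Lambda(n\mu_j,2^j).
\]
\end{lemma}

\begin{proof}
Let $V_u=L^2|u(x)|^{2+\kappa}/T$. There is a constant $h>0$ with $P\psi_u\le-4hPV_u$. Hence
\[
P_n\psi_u-\tfrac12P\psi_u\le(P_n-P)(\psi_u+hV_u)-hP_nV_u-hPV_u .
\]
Introduce an independent sample and exchange observations at random. This gives
\[
\E Z\le\frac2n\E\sup_u\sum_i\big[\xi_i(\psi_u+hV_u)(x_i,\varepsilon_i)-hV_u(x_i,\varepsilon_i)\big].
\]
We use the contraction principle in the following form \cite{MZ}. If $|\phi_i(u)-\phi_i(u')|\le|g_i(u)-g_i(u')|$ for all $i,u,u'$, then for any bounded $F$,
\[
\E\sup_u\Big[F(u)+\sum_i\xi_i\phi_i(u)\Big]\le\E\sup_u\Big[F(u)+\sum_i\xi_ig_i(u)\Big].
\]
Since $L\le1\le T$ and $|u|\le2M$, the increments of $\psi_u+hV_u$ are bounded by those of $CLw(u(x))$ for a constant $C$. We may thus replace the former by the latter.

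Next group the indices according to $2^j\le T(x_i)<2^{j+1}$, and bound the supremum by the sum of the suprema over the groups. Given the sample, Lemma \ref{L2} bounds the $j$th expected supremum by $O(\Lambda(N_j,2^j))$, where $N_j$ is the sum of $L^2$ over the group. Finally, $\Lambda$ is concave in its first argument and $\E N_j=n\mu_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(a) We first treat both values of $\kappa$. Take $\psi(u)=|u|^\kappa(|\varepsilon|-|\varepsilon-u|)$, $L=1$ and $T=\max\{1,\tau\}$. Then $|\psi'(u)|\le(1+\kappa)|u|^\kappa=w'(u)$ almost everywhere. By symmetry and \eqref{small},
\[
-\E[\psi(u)\mid x]=|u|^\kappa\int_0^{|u|}\PP(|\varepsilon|\le v\mid x)\,dv\gtrsim|u|^{2+\kappa}/T(x).
\]
So Lemma \ref{L3} applies, with $\mu_j\le2^{-jq}$.

Let $\hat u=\hat f_\kappa-f^\star$. For every $g\in\HH$ we have $\mathcal D_\kappa(f^\star,g)=P_n\psi_{g-f^\star}\le Z$. By \eqref{est} and antisymmetry,
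\[
Z\ge\mathcal D_\kappa(\hat f_\kappa,f^\star)=-P_n\psi_{\hat u}\ge-Z-\tfrac12P\psi_{\hat u}.
\]
Thus $I_\kappa:=\int|\hat u|^{2+\kappa}T^{-1}d\rho_X\lesssim Z$. Put $t_*=n^{1/(q+2)}$. Since $\Lambda$ increases in its first argument,
\[
\E I_\kappa\lesssim\sum_{t\in\{1,2,4,\dots\}}(t^{-q}/n)^{1/2}\min\{1,t^{q+2}/n\}^{\nu/(2+s)} .
\]
The terms with $t\ge t_*$ sum to $O(t_*^{-q-1})$. The others form a geometric progression that starts at $n^{-(2+\kappa)/(2+s)}$ and ends at order $t_*^{-q-1}$. Its ratio is $1$ when $q=q_\kappa$, where $q_{s/2}=4/s$ and $q_0=2/s-1$. Therefore
\begin{equation}\label{I}
\E I_\kappa\lesssim\begin{cases}n^{-(2+\kappa)/(2+s)},&q>q_\kappa,\\ n^{-(2+\kappa)/(2+s)}\log n,&q=q_\kappa,\\ t_*^{-q-1},&q<q_\kappa.\end{cases}
\end{equation}

Now let $\kappa=s/2$. H\"older's inequality on $\{T\le t_*\}$ and Jensen's inequality give
\[
\E\|\hat u\|_\rho^2\le(\E I_\kappa)^{\frac2{2+\kappa}}\Big(\int_{T\le t_*}T^{4/s}d\rho_X\Big)^{\frac\kappa{2+\kappa}}+4M^2t_*^{-q}.
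\]
In the three cases of \eqref{I}, the integral is $O(1)$, $O(\log n)$ and $O(t_*^{4/s-q})$. The first term is then $O(n^{-r})$, $O(n^{-r}\log n)$ and $O(t_*^{-q})$. In every case $t_*^{-q}\lesssim\mathcal R_n$, which proves (a).

(b) Let $t_k=(n2^{-k(2+s)})^{1/(q+2)}$, and let $k_n$ be the last index with $t_k\ge1$. For $k\le k_n$, spread the mass
\[
m_k=\big(1-2^{-q(2+s)/(q+2)}\big)t_k^{-q}
\]
uniformly over $A_k$, and use the noise $N(0,t_k^2)$ there. Put the remaining mass at $2$, with noise $N(0,1)$. Since $\sum_{l\le k}m_l\le t_k^{-q}$, this is well defined and Assumption \ref{A1} holds.

Let $f^\star(2)=1$, and let $f^\star$ take either of its two allowed values at each point of $A_0\cup\dots\cup A_{k_n}$. Two choices that differ at one point of $A_k$ give sample laws with Kullback--Leibler divergence $nm_k4^{-k}/(2D_kt_k^2)\le\frac12$. By Pinsker's inequality and Assouad's lemma \cite{Ts}, the maximal risk of any estimator is
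\[
\gtrsim\sum_{k\le k_n}m_k4^{-k}\asymp n^{-q/(q+2)}\sum_{k\le k_n}2^{k(qs-4)/(q+2)}\asymp\mathcal R_n ,
\]
because $2^{k_n}\asymp n^{1/(2+s)}$.
\end{proof}

\subsection{Performance of ERM with an Arbitrary Loss}

\begin{theorem}\label{T2}
\begin{enumerate}
\item[(a)] For every large $n$ there is $\rho\in\mathcal P_q(\HH_s)$ with the following property. For every even measurable $\ell:\mathbb R\to\mathbb R$, with probability at least $2^{-14}$, some empirical risk minimizer $f$ over $\HH_s$ satisfies
\[
\|f-f^\star\|_\rho^2\gtrsim n^{-rq/(q+1)} .
\]
If $\ell$ is strictly increasing on $[0,\infty)$, the same holds for every minimizer.
\item[(b)] Under Assumptions \ref{A1} and \ref{A2}, the risk $\E\|\hat f_0-f^\star\|^2_\rho$ of LAD is $O(n^{-rq/(q+1)})$ if $q>2/s-1$, and $O(n^{-q/(q+2)})$ if $q<2/s-1$.
\end{enumerate}
\end{theorem}

The bound in (a) exceeds $\mathcal R_n$ by a power of $n$ exactly when $q>2/s-1$. The loss may depend on $n$ and on $\rho$. Some condition is needed for the statement about every minimizer, since $\ell$ could be constant.

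The example has a large quiet region and one rare, very noisy input. By making a large error at that input, ERM gains the freedom to overfit in the quiet region. The outliers in the quiet region have the same law as the noise at the rare input. This lets us compare the gain with the cost by exchangeability, without knowing the loss.

\begin{proof}
(b) For $t\ge1$ we have $\|\hat f_0-f^\star\|_\rho^2\le tI_0+4M^2t^{-q}$. Apply \eqref{I}, with $t=n^{r/(q+1)}$ in the first case and $t=t_*$ in the second.

(a) Let $a=2^{-k}$ be the largest power of two with $na^{2+s}\le2^{-8}$. Define $t$ and $m$ by
\[
t^{q+1}=2^{12}/a^2,\qquad m=t^{-q}\asymp n^{-rq/(q+1)} .
\]
For large $n$ we have $a\le1/16$, $t\ge2$ and $m\le1/2$. Let $p_v$ be the Cauchy density with scale $v$, so that $|(\log p_v)'|\le1/v$.

Take $f^\star=0$. Give the point $2$ mass $m$ and noise density $p_t$. Spread the remaining mass uniformly over $A_k$, with noise density $p=\frac34p_{1/2}+\frac14p_t$. Then $\tau(2)=t$, and $\tau\le1$ on $A_k$ because $\frac3{2\pi}\arctan2>\frac12$. So $\rho\in\mathcal P_q(\HH_s)$.

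Write $\Delta_b(y)=\ell(y)-\ell(y-b)$. Since $\ell$ is even, $\Delta_b$ is odd about $b/2$. Put
\[
S_x=\sum_{i:x_i=x}\Delta_a(\varepsilon_i),\qquad G=\sum_{x\in A_k}(S_x)_+,\qquad B=\sum_{i:x_i=2}\Delta_1(\varepsilon_i).
\]
The total loss of the zero function exceeds the least total loss on $\HH_s\setminus\{0\}$ by exactly $G+B$. Every function in $\HH_s\setminus\{0\}$ has error at least $m$. It therefore suffices to show that $G+B\ge0$ with the stated probability, and that the inequality is strict when $\ell$ is strictly increasing.

\emph{Step 1: lightly sampled points.} Call $x\in A_k$ light if it is sampled at most $1/(64a^2)$ times, and let $J=\{i:x_i\text{ is light}\}$. Given $x_i\in A_k$, the expected multiplicity of $x_i$ is at most $1+na^s\le1/(128a^2)$. By Markov's inequality, $\PP(i\in J)\ge1/4$. As $|J|\le n$, it follows that
\begin{equation}\label{light}
\PP(|J|\ge n/8)\ge1/7 .
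\end{equation}
Let $d_i=|\Delta_a(\varepsilon_i)|$ and $U=\sum_{i\in J}d_i$.

\emph{Step 2: the gain.} Condition on all inputs and on $|\varepsilon_i-a/2|$ for $x_i\in A_k$. Then $\Delta_a(\varepsilon_i)=\zeta_id_i$, where the $d_i$ are fixed and the $\zeta_i$ are independent signs. Since $p$ is even and $|(\log p)'|\le2$, we have $|\E\zeta_i|\le\tanh a\le a$.

For light $x$, let $v_x^2=\sum_{x_i=x}d_i^2$. By Cauchy--Schwarz, $a\sum_{x_i=x}d_i\le v_x/8$, and hence $|\E S_x|\le v_x/8$. The variance of $S_x$ lies between $(1-a^2)v_x^2$ and $v_x^2$, and its fourth central moment is at most $3v_x^4$. By \eqref{fourth},
\[
\E(S_x)_+\ge v_x/4-v_x/8=v_x/8,\qquad\text{while}\qquad\E S_x^2\le2v_x^2 .
\]
By the Minkowski and Paley--Zygmund inequalities, with conditional probability at least $2^{-9}$,
\begin{equation}\label{gain}
G\ge\frac1{16}\sum_{x\text{ light}}v_x\ge\frac{aU}2 .
\end{equation}

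\emph{Step 3: the cost.} Independently mark each $i$ with $x_i=2$, with probability
\[
\big(1-p_t(\varepsilon_i-1)/p_t(\varepsilon_i)\big)_+\le1/t .
\]
An unmarked $\varepsilon_i$ has density proportional to $\min\{p_t(y),p_t(y-1)\}$, which is symmetric about $1/2$. So the contribution $B_0$ of the unmarked indices to $B$ is symmetric, given the inputs and the marks. Also $B\ge B_0-W$, where $W=\sum_{i\text{ marked}}|\Delta_1(\varepsilon_i)|$.

To bound $W$, condition on the inputs only, and let $N$ be the number of them equal to $2$. The random function $\phi(v)=v/(v+U)$, with $0/0=0$, is nondecreasing and subadditive on $[0,\infty)$. If $W>aU/3$, then $\phi(W)\ge a/4$. Moreover $\Delta_1(y)=\sum_{l=0}^{1/a-1}\Delta_a(y-la)$. Taking $\varepsilon'\sim p_t$ independent of $U$, we obtain
\[
\PP(W>aU/3\mid x_1,\dots,x_n)\le\frac4a\cdot\frac Nt\sum_{l=0}^{1/a-1}\E\,\phi\big(|\Delta_a(\varepsilon'-la)|\big).
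\]
The density of $\varepsilon'-la$ is at most $e^{1/t}p_t\le8p$. If $\varepsilon''\sim p$ is independent of $U$, then $|\Delta_a(\varepsilon'')|$ and the $d_i$, $i\in J$, are i.i.d. By exchangeability, $\E\phi(|\Delta_a(\varepsilon'')|)\le1/(|J|+1)$. The right side above is thus at most $32N/(ta^2(|J|+1))$. Since $\E N=nm$,
\[
\PP(|J|\ge n/8,\ W>aU/3)\le\frac{256m}{ta^2}=\frac1{16}.
\]
By \eqref{light}, the event $\Omega=\{|J|\ge n/8,\ W\le aU/3\}$ has probability more than $2^{-4}$.

\emph{Step 4: conclusion.} The event $\Omega$ is determined by the variables fixed in Step 2, the marks, and the marked noise values. Given all of these, $G$ and $B_0$ are independent. So with probability at least $2^{-4}\cdot2^{-9}\cdot2^{-1}$, the event $\Omega$ occurs, \eqref{gain} holds and $B_0\ge0$. In that case $G+B\ge aU/6\ge0$. If $\ell$ is strictly increasing on $[0,\infty)$, then $U>0$ almost surely on $\Omega$, and the inequality is strict.
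\end{proof}

\subsection{Performance of MCCR}\label{sec:mccr}

Theorem \ref{T2}(a) applies to $\ell_\sigma$ for every $\sigma>0$. The exact risk of MCCR is larger still. Fix $\sigma_0>0$ and put
\[
\delta=\min\{1,\sigma^2/n\}^r,\qquad R(n,\sigma)=\max\big\{\delta,\ (\delta/\sigma^3)^{q/(q+3)}\big\}.
\]

\begin{theorem}\label{T3}
Let $q>4/s-3$ and $\sigma\ge\sigma_0$.
\begin{enumerate}
\item[(a)] Under Assumptions \ref{A1} and \ref{A2}, $\E\|f_{\mathbf z}^\sigma-f^\star\|_\rho^2\lesssim R(n,\sigma)$.
\item[(b)] Let $\HH$ be the convex class $\KK_s$, and let $n$ be large. There is $\rho\in\mathcal P_q(\KK_s)$, with at most two Gaussian noise components at each input, such that with probability $\gtrsim1$ every minimizer satisfies $\|f_{\mathbf z}^\sigma-f^\star\|_\rho^2\gtrsim R(n,\sigma)$.
\end{enumerate}
\end{theorem}

For fixed $\sigma$, this gives the rate $n^{-rq/(q+3)}$. The first term of $R(n,\sigma)$ is nondecreasing in $\sigma$, and the second is decreasing. They meet at $\sigma=n^{r/(q+2r)}$, where $R(n,\sigma)=n^{-rq/(q+2r)}$. Since $2r>1$, even this choice is polynomially worse than LAD when $q>2/s-1$.

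\begin{proof}
We begin with two computations that serve both parts. Write $R=R(n,\sigma)$, $t_0=R^{-1/q}$ and $b=\max\{1,t_0/\sigma\}$. If $\delta\ge\sigma^{-q}$, then $R=\delta$ and $b=1$. Otherwise $b=t_0/\sigma$ and $\delta=\sigma^3t_0^{-q-3}$. In both cases
\begin{equation}\label{Rb}
R=\delta b^3,\qquad\delta\lesssim b^{-q-3}.
\end{equation}

With $S$ as in Section 2, let $\chi=\sigma/\sqrt{\sigma^2+2S^2}$ and $\omega(x)=(\E[\chi^3\mid x])^{1/3}\le1$. A Gaussian integral gives $\E[e^{-(\varepsilon-u)^2/\sigma^2}\mid x,S]=\chi e^{-\chi^2u^2/\sigma^2}$. For $|u|\le2M$, it follows that
\begin{equation}\label{curv}
\omega(x)^3u^2\lesssim\E[\ell_\sigma(\varepsilon-u)-\ell_\sigma(\varepsilon)\mid x]\le\omega(x)^3u^2 .
\end{equation}
Put $L=e^{-\varepsilon^2/(4\sigma^2)}$. We have $|\ell_\sigma'(y)|\le2\sigma e^{-y^2/(2\sigma^2)}$ and $(\varepsilon-u)^2\ge\varepsilon^2/2-u^2$. Hence
\begin{equation}\label{slope}
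|\ell_\sigma'(\varepsilon-u)|\lesssim\sigma L,\qquad\E[L^2\mid x]\le\sqrt2\,\E[\chi\mid x]\le\sqrt2\,\omega(x).
\end{equation}

(a) By \eqref{small},
\begin{equation}\label{om}
\omega(x)\ge\E[\chi\mid x]=\E[e^{-\varepsilon^2/\sigma^2}\mid x]\ge\frac1{2e}\min\{1,\sigma/\tau(x)\}.
\end{equation}
In particular, $\rho_X(\omega\le y)\lesssim y^q$ for all $y>0$. By \eqref{curv} and \eqref{slope}, Lemma \ref{L3} applies with
\[
\kappa=0,\qquad\psi(u)=\frac{\ell_\sigma(\varepsilon)-\ell_\sigma(\varepsilon-u)}\sigma,\qquad T=\frac\sigma{\sigma_0\omega^2}.
\]
Let $y_j=(2^{-j}\sigma/\sigma_0)^{1/2}$. On the $j$th group we have $y_j/\sqrt2<\omega\le y_j$. So $\mu_j\lesssim y_j^{1+q}$, and $\mu_j=0$ unless $y_j<\sqrt2$. Since $\nu/(2+s)=r-\frac12$,
\[
\E Z\lesssim n^{-r}\sum_j\mu_j^{1-r}2^{j(2r-1)}\lesssim n^{-r}\sigma^{2r-1}\sum_{y_j<\sqrt2}y_j^{(qs+3s-4)/(2+s)}\lesssim n^{-r}\sigma^{2r-1}.
\]
The function $\hat u=f_{\mathbf z}^\sigma-f^\star$ satisfies $P_n\psi_{\hat u}\ge0$, and so $-P\psi_{\hat u}\le2Z$. By \eqref{curv} and $|\hat u|\le2M$, we get $\E\int\omega^3\hat u^2d\rho_X\lesssim\delta$. By \eqref{om}, $\omega\gtrsim1/b$ on $\{\tau\le t_0\}$. Therefore $\E\|\hat u\|_\rho^2\lesssim b^3\delta+t_0^{-q}=2R$.

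(b) We will choose small positive constants $\beta_1,\beta_2,\beta_3$, in this order. Let $a=2^{-k}$ be the largest power of two with $a\le\beta_1\sqrt\delta$, where $\beta_1\le\min\{1,\sigma_0/2\}$. For large $n$ we have $D_k\le n$. Let $m=\beta_2R\le\frac12$ and $t=m^{-1/q}\ge t_0$.

Take $f^\star=0$. Give the point $2$ mass $m$ and noise $N(0,t^2)$, so that $\omega(2)\le1/b$. Spread the remaining mass uniformly over $A_k$, with noise $\frac34N(0,\frac14)+\frac14N(0,\sigma^2)$. Assumption \ref{A1} holds. Define
\[
S_x(v)=\sum_{i:x_i=x}\big(\ell_\sigma(\varepsilon_i)-\ell_\sigma(\varepsilon_i-v)\big),\qquad\Gamma=\sigma\sqrt n\,\delta^{1/2-s/4}.
\]
Note that $\Gamma\ge n\delta$. MCCR maximizes $\sum_xS_x(f(x))$ over $\KK_s$.

Write $\rho_x=\rho_X(\{x\})$. By \eqref{curv}, $-n\rho_x\omega(x)^3v^2\le\E S_x(v)\le0$. By \eqref{slope}, $\operatorname{Var}S_x'(v)\lesssim n\rho_x\sigma^2\omega(x)$. Integrating the centered derivative gives, for $v_0\le1$,
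\begin{equation}\label{fluct}
\Big(\E\sup_{0\le v\le v_0}|S_x(v)-\E S_x(v)|^2\Big)^{1/2}\lesssim v_0\,\sigma\sqrt{n\rho_x\omega(x)} .
\end{equation}

\emph{The gain on $A_k$.} For $x\in A_k$, the variable $S_x(a)$ is a sum of $n$ i.i.d.\ terms bounded by $\sigma a$. A term with $x_i=x$ is $\gtrsim\sigma a$ when $\varepsilon_i\in[\sigma,2\sigma]$, and it is nonpositive when $\varepsilon_i\le0$. Both events have conditional probability $\gtrsim1$. Hence $\operatorname{Var}S_x(a)\gtrsim\sigma^2a^2n/D_k\ge\sigma^2a^2$, and the fourth central moment of $S_x(a)$ is at most a constant times its squared variance. By \eqref{fourth}, $G=\sum_{x\in A_k}(S_x(a))_+$ satisfies
\[
\E G\ge c_0\sigma\sqrt n\,a^{1-s/2}-na^2\ge\big(c_0-\beta_1^{1+s/2}\big)\sigma\sqrt n\,a^{1-s/2},
\]
with an absolute constant $c_0>0$. Fix $\beta_1$ so small that $\E G\gtrsim\Gamma$. Since $\E S_x(a)\le0$, \eqref{fluct} gives $\E G^2\lesssim\Gamma^2$. By the Paley--Zygmund inequality,
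\[
\PP(G\ge c_1\Gamma)\ge c_1
\]
for a constant $c_1>0$ that does not depend on $\beta_2$ or $\beta_3$.

\emph{The cost at the point $2$.} By \eqref{Rb} and $q+3>4/s$, we have $b^2\lesssim\delta^{-s/2}$. Therefore
\[
\sigma\sqrt{nm\,\omega(2)}\le\sigma\sqrt{\beta_2n\delta b^2}\lesssim\sqrt{\beta_2}\,\Gamma,\qquad nm\,\omega(2)^3\le\beta_2n\delta\le\beta_2\Gamma .
\]
So $\E|S_2(1)|\lesssim\sqrt{\beta_2}\,\Gamma$.

\emph{Functions that are accurate at the point $2$.} Let $G'\ge0$ be the maximum of $\sum_xS_x(f(x))$ over $f\in\KK_s$ with $f(2)\le\beta_3$. Such an $f$ is at most $\beta_3a$ on $A_k$. By \eqref{fluct} and $\E S_x(v)\le0$, we get $\E G'\lesssim\beta_3\Gamma$.

Choose $\beta_2$ and $\beta_3$ so small that $\PP(|S_2(1)|+G'\ge c_1\Gamma)\le c_1/2$. With probability at least $c_1/2$, we then have $G+S_2(1)>G'$. The value $G+S_2(1)$ is attained by a member of $\HH_s\subset\KK_s$. So on this event every MCCR solution has $f(2)>\beta_3$, and its error is at least $\beta_3^2m\gtrsim R$.
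\end{proof}

\subsection{Comments on the Rates}

Our first comment explains the exponents. Overfitting in the quiet region lowers the average loss by about $n^{-r}$. A unit error in a region with scale $t$ and mass $t^{-q}$ raises it by about $t^{-q-1}$ for LAD. For correntropy with fixed $\sigma$, \eqref{curv} shows that the increase is only about $t^{-q-3}$. Equating gain and cost gives the denominators $q+1$ and $q+3$. The gain comes from perturbations of small amplitude, and the weight in \eqref{est} discounts exactly these. Least squares was already known to be suboptimal on some very large classes \cite{BM} and on some convex sets \cite{Ch}. In Theorem \ref{T2} the class has a finite entropy integral, the noise is symmetric and unimodal, and the failure extends to every even loss.

Our second comment concerns scope. The lower bounds are worst-case statements: the classes are fixed, but the distributions depend on $n$. Particular classes may allow ERM to do better. The class in Theorem \ref{T2}(a) is not convex. The loss and $\sigma$ may not be selected using the training sample. For $q\le4/s-3$, or for $\sigma\to0$, Theorems \ref{T1} and \ref{T2} bound the risk of MCCR from below, but we have not determined it exactly. Finally, we make no claim about the cost of computing \eqref{est}.

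\section{Conclusion}

The fast rate of \cite{FY} needs no moments of the noise at a given input, but it does need moments of the noise scale across inputs. The exact threshold is the tail index $4/s$. Above this threshold, ERM with correntropy or with any other even loss misses the rate by a power of $n$ in the worst case. Weighting pairwise comparisons by disagreement recovers the rate, and the same estimator is minimax at and below the threshold.

\end{document}
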